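\documentclass[11pt,a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title[A short proof of the limiting configuration theorem]
{A short proof of the limiting configuration theorem\\
for high-dimension, low-sample-size data under a spiked model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a short proof of the limiting configuration theorem of
Nakayama (2026). The theorem states that, under a spiked model, the Gram matrix of
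two high-dimension, low-sample-size (HDLSS) samples has a random, positive definite
limit in distribution. We write the data as linear combinations of the mean
difference, the spiked directions and the noise vectors. These vectors are mutually
independent, and two one-line moment bounds show that their Gram matrix has a
non-random limit. The theorem then follows from Slutsky's theorem, with no division
into cases by population and no preliminary construction of a limiting
configuration. The proof needs fewer assumptions than the original statement and
also gives a rate. Finally, we deduce the convergence and the inconsistency of the
hard-margin support vector machine (SVM).
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In HDLSS asymptotics, the dimension $d$ grows while the sample size stays fixed.
Many procedures, the linear SVM among them, use only the inner products of the
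observations. Their behaviour is therefore governed by the limit of one matrix of
fixed size.

For $i=1,2$, let $\pi_i$ be a population on $\R^d$ with mean $\mu_i$ and covariance
matrix $\Sigma_i$. We draw $x_{i1},\dots,x_{in_i}$ from $\pi_i$, where $n_i\ge1$ is
fixed, and a new observation $x_0$ from $\pi_1$. All the observations are
independent. Put $N=n_1+n_2$ and $\theta=\tr(\Sigma_1+\Sigma_2)/2$. The object of
this paper is the $N\times N$ Gram matrix
\begin{equation}
G=(u_{ij}^Tu_{kl}),\qquad
u_{ij}=\frac{x_{ij}-(\mu_1+\mu_2)/2}{\sqrt\theta}.
\label{eq:G}
\end{equation}

\subsection{The geometric representation and spiked models}

When no eigenvalue is dominant, \citet{hall2005}, \citet{ahn2007} and
\citet{jung2009} showed that rescaled inner products have non-random limits. This
is known as the geometric representation. For one population with spikes of order
$d$, \citet{jung2012} obtained a random limit, which is a matrix of low rank plus a
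multiple of the identity. \citet{chang2021} and \citet{kim2022} studied two-class
classification with such spikes, the latter for unequal covariance matrices with
bounded non-spiked eigenvalues and $\rho$-mixing scores.

The same type of limit is used for factor models, where the method goes back to
\citet{connor1986}. The arguments closest to ours are in this literature.
\citet[equations (13)--(15)]{gurdogan2026} and \citet[Section~5]{bernstein2026}
write the data as loadings times factors plus noise and expand the Gram matrix. They
use two separate inputs, a limit for the Gram matrix of the noise and a limit for the
products of the loadings with the noise. The former paper assumes both. The latter
proves both almost surely, for a single noise distribution, under moment conditions
given the factors which force the noise spectrum to be bounded.

\citet{nakayama2026} treated two populations without mixing, without bounded
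non-spiked eigenvalues and without independence between the spiked and the
non-spiked parts. The main theorem of that paper, its Theorem~4.1, identifies the
limit of $G$ and shows that it is positive definite. The proof makes five
second-moment estimates in three lemmas, combines them in an expansion of each
component of $G$, and obtains the positivity from a four-step construction of
vectors in a space of fixed dimension. We know of no other proof in this generality.

\subsection{Contributions of this paper}

Our starting point is that a geometric representation still holds under the spiked
model, provided that it is applied to the vectors from which the observations are
built. The splitting into spikes and noise, and the use of second moments, are taken
from the works above. What we add is the following.

\begin{enumerate}[label=(\roman*)]
\item We put the mean difference, the spiked directions and the noise vectors of both
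populations into one matrix $F$ with independent columns. One inequality then covers
every random off-diagonal component of $F^TF$ (Lemma~\ref{lem:F}).
\item We obtain the whole theorem from the exact identity $G=C^T(F^TF)C$, where $C$
holds the spiked scores (Theorem~\ref{thm:main}). The limiting configuration becomes
a consequence of the proof (Corollary~\ref{cor:config}).
\item As a supplement, we derive the limit of the SVM and its inconsistency, and
remove a non-degeneracy hypothesis from the latter (Theorem~\ref{thm:svm}).
\end{enumerate}

Section~\ref{sec:notation} fixes the setting. The proof of the main theorem is in
Sections~\ref{sec:inner} and~\ref{sec:config}. Section~\ref{sec:svm}, which that
proof does not use, concerns the SVM, and Section~\ref{sec:conclude} compares the
proof with the original one.

\section{Notation and assumptions}
\label{sec:notation}

\subsection{Notation}

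Let $\lambda_{i1}\ge\dots\ge\lambda_{id}\ge0$ be the eigenvalues of $\Sigma_i$, with
orthonormal eigenvectors $h_{is}$, and expand
\[
x_{ij}=\mu_i+\sum_{s=1}^d\sqrt{\lambda_{is}}\,z_{ijs}h_{is},
\qquad E(z_{ijs})=0,\quad E(z_{ijs}^2)=1.
\]
The scores of $x_0$ are denoted by $z_{0s}$. The numbers $m_1,m_2\ge1$ of the spikes
are fixed. We put
\[
\Sigma_{i*}=\sum_{s>m_i}\lambda_{is}h_{is}h_{is}^T,\qquad
\mu=\mu_1-\mu_2,\qquad K=1+m_1+m_2,
\]
and $\eps_1=1$, $\eps_2=-1$. The pairs $(i,j)$ are ordered lexicographically. Limits
are taken as $d\to\infty$, and $\Rightarrow$ stands for convergence in distribution.

\subsection{Assumptions}

We keep the labels of \citet{nakayama2026}.

\begin{enumerate}[leftmargin=3em]
\item[(A1)] $E(z_{ijs}^4)\le M$ with $M$ free of $d$, and
$E(z_{ijs}^2z_{ijt}^2)=1$ whenever $s\ne t$.
\item[(S)] $\lambda_{is}/\theta\to c_{is}\in(0,\infty)$ for $s\le m_i$,
$\tr(\Sigma_{i*})/\theta\to c_{i0}>0$, and $\tr(\Sigma_{i*}^2)/\theta^2\to0$.
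\item[(A3)] $\|\mu\|^2/\theta\to\delta\in[0,\infty)$, and
$h_{1s}^Th_{2t}\to r_{st}$ for $s\le m_1$, $t\le m_2$. If $\delta>0$, then
$h_{is}^T\mu/\|\mu\|\to\beta_{is}$ for $s\le m_i$.
\item[(A4)] The spiked scores $z_{ijs}$ $(s\le m_i)$ and $z_{0s}$ $(s\le m_1)$
converge jointly in distribution to a random vector $Z$, whose components we write as
$z^*_{ijs}$ and $z^*_{0s}$.
\end{enumerate}

For $\delta=0$ the values of $\beta_{is}$ are immaterial. The limits $r_{st}$ are
assumed also when $\mu=0$, as the statement and Remark~4.4 of \citet{nakayama2026}
require. We write $r^{(ik)}_{st}=\lim h_{is}^Th_{kt}$, so that $r^{(ii)}_{st}$ is
the Kronecker delta and $r^{(12)}_{st}=r^{(21)}_{ts}=r_{st}$.

The original theorem assumes in addition that $c_{is}<1$, that products of four
distinct scores have mean zero, and a condition (A2) on the growth of
$\tr(\Sigma_i)$. We do not need these.

\section{Asymptotic behaviour of inner products}
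\label{sec:inner}

In this section, we study the vectors
\[
a_0=\frac{\mu}{2\sqrt\theta},\qquad
a_{is}=\sqrt{\frac{\lambda_{is}}{\theta}}\,h_{is}\quad(s\le m_i),\qquad
\xi_{ij}=\sum_{s>m_i}\sqrt{\frac{\lambda_{is}}{\theta}}\,z_{ijs}h_{is}.
\]
Let $A$ be the non-random $d\times K$ matrix with the columns $a_0$ and $a_{is}$.
Let $F$ be the $d\times(K+N)$ matrix obtained by appending the columns $\xi_{ij}$ to
$A$. The conditions (A3) and (S) say that $A^TA$ tends to the symmetric matrix
$\Gamma$ given by
\begin{equation}
\Gamma_{0,0}=\frac\delta4,\qquad
\Gamma_{0,is}=\frac{\sqrt{\delta c_{is}}}{2}\,\beta_{is},\qquad
\Gamma_{is,kt}=\sqrt{c_{is}c_{kt}}\,r^{(ik)}_{st}.
\label{eq:Gamma}
\end{equation}
This includes $\delta=0$, where $\|a_0\|\to0$. Put
$D=\diag(c_{10}I_{n_1},c_{20}I_{n_2})$.

\begin{lemma}
\label{lem:F}
Under \textup{(A1)}, \textup{(A3)} and \textup{(S)}, the matrix $F^TF$ converges in
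probability to the block diagonal matrix $\diag(\Gamma,D)$.
\end{lemma}

\begin{proof}
Each component outside the block $A^TA$ has the form $v^T\xi_{ij}$ with $v$ a column
of $F$. Since $\xi_{ij}$ is the projection of $(x_{ij}-\mu_i)/\sqrt\theta$ onto the
span of $\{h_{is}:s>m_i\}$, we have $E(\xi_{ij}\xi_{ij}^T)=\Sigma_{i*}/\theta$.

Any column $v$ other than $\xi_{ij}$ is non-random or a function of another
observation, so it is independent of $\xi_{ij}$. Also $E\|v\|^2$ is bounded, by (A3)
and (S). Hence
\begin{equation}
E\{(v^T\xi_{ij})^2\}=\frac{E(v^T\Sigma_{i*}v)}{\theta}
\le\frac{\lambda_{i,m_i+1}}{\theta}\,E\|v\|^2\to0,
\label{eq:off}
\end{equation}
because $\lambda_{i,m_i+1}^2\le\tr(\Sigma_{i*}^2)=o(\theta^2)$.

On the diagonal, $\|\xi_{ij}\|^2=\sum_{s>m_i}\lambda_{is}z_{ijs}^2/\theta$ has mean
$\tr(\Sigma_{i*})/\theta\to c_{i0}$. Its summands are uncorrelated by (A1), so that
\begin{equation}
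\Var(\|\xi_{ij}\|^2)\le M\tr(\Sigma_{i*}^2)/\theta^2\to0.
\label{eq:diag}
\end{equation}
Thus each component converges in mean square, and therefore in probability.
\end{proof}

\section{The limiting configuration theorem}
\label{sec:config}

\subsection{The Gram matrix}

By \eqref{eq:G}, we have
$u_{ij}=\eps_ia_0+\sum_{s\le m_i}z_{ijs}a_{is}+\xi_{ij}=Aw_{ij}+\xi_{ij}$, where the
vectors $w_{ij}\in\R^K$ are
\[
w_{1j}=(1,z_{1j1},\dots,z_{1jm_1},0,\dots,0)^T,\qquad
w_{2j}=(-1,0,\dots,0,z_{2j1},\dots,z_{2jm_2})^T.
\]
Let $W$ be the $K\times N$ matrix with the columns $w_{ij}$. Then, for every $d$,
\begin{equation}
[u_{11},\dots,u_{2n_2}]=FC,\qquad G=C^T(F^TF)C,\qquad
\text{where }C=\begin{pmatrix}W\\ I_N\end{pmatrix}.
\label{eq:factor}
\end{equation}
We define $w^*_{ij}$, $W^*$ and $C^*$ by putting $z^*_{ijs}$ in place of $z_{ijs}$.

\subsection{The main theorem}

\begin{theorem}[{\citealp[Theorem~4.1]{nakayama2026}}]
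\label{thm:main}
Under \textup{(A1)}, \textup{(A3)}, \textup{(A4)} and \textup{(S)}, we have
$G\Rightarrow G^*=G_0^*+D$, where $G_0^*$ has the components
\begin{equation}
\begin{aligned}
g^*_{(i,j),(k,l)}
&=\frac{\eps_i\eps_k\delta}{4}
+\frac{\eps_i\sqrt\delta}{2}\sum_{t\le m_k}\sqrt{c_{kt}}\,\beta_{kt}z^*_{klt}
+\frac{\eps_k\sqrt\delta}{2}\sum_{s\le m_i}\sqrt{c_{is}}\,\beta_{is}z^*_{ijs}\\
&\qquad+\sum_{s\le m_i}\sum_{t\le m_k}\sqrt{c_{is}c_{kt}}\,r^{(ik)}_{st}
z^*_{ijs}z^*_{klt}.
\end{aligned}
\label{eq:g}
\end{equation}
The matrix $G^*$ is positive definite for every value of $Z$.
\end{theorem}

\begin{proof}
By (A4) we have $C\Rightarrow C^*$, and by Lemma~\ref{lem:F} the matrix $F^TF$ has a
non-random limit in probability. Slutsky's theorem applied to \eqref{eq:factor} gives
\[
G\Rightarrow C^{*T}\diag(\Gamma,D)\,C^*=W^{*T}\Gamma W^*+D.
\]
By \eqref{eq:Gamma}, the right-hand side of \eqref{eq:g} is
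$w_{ij}^{*T}\Gamma w^*_{kl}$ written out, so that $W^{*T}\Gamma W^*=G_0^*$. Finally,
$\Gamma=\lim A^TA\succeq O$, and hence $G^*\succeq D\succ O$ whatever $W^*$ is.
\end{proof}

\subsection{Existence of the limiting configuration}

The proof is now complete. The same identity also gives the points in $\R^K$ which
\citet[Lemma~4.2]{nakayama2026} constructs, together with the noise axes.

\begin{corollary}
\label{cor:config}
Under the assumptions of Theorem~\ref{thm:main}, the points $u_{ij}$ are congruent to
the columns of $(F^TF)^{1/2}C$, and
\[
(F^TF)^{1/2}C\Rightarrow\begin{pmatrix}\Gamma^{1/2}W^*\\ D^{1/2}\end{pmatrix}.
\]
The columns of $\Gamma^{1/2}W^*$ are points of $\R^K$ with Gram matrix $G_0^*$.
\end{corollary}

\begin{proof}
The columns of $FC$ and those of $(F^TF)^{1/2}C$ have the same Gram matrix. The
square root is continuous on positive semi-definite matrices, so the convergence
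follows from Lemma~\ref{lem:F} and Slutsky's theorem. The last claim is the equality
$G_0^*=W^{*T}\Gamma W^*$.
\end{proof}

\subsection{Discussion on the proof}

\begin{remark}
The spiked scores and the noise of one observation may be dependent. This causes no
difficulty, because the spiked scores do not occur in Lemma~\ref{lem:F} and Slutsky's
theorem allows any dependence between $C$ and $F$. The condition (A1) enters only in
\eqref{eq:diag}. It can thus be replaced by the weaker condition that
$\|\xi_{ij}\|^2\to c_{i0}$ in probability.
\end{remark}

\begin{remark}
\label{rem:rate}
Let $\eta=\max_i\lambda_{i,m_i+1}/\theta$, and let $D_d$ be $D$ with
$\tr(\Sigma_{i*})/\theta$ in place of $c_{i0}$. Since
$\tr(\Sigma_{i*}^2)\le\lambda_{i,m_i+1}\tr(\Sigma_{i*})$, the bounds \eqref{eq:off}
and \eqref{eq:diag} are both $O(\eta)$. As $C=O_P(1)$, we get
\[
G=W^TA^TAW+D_d+O_P(\eta^{1/2}).
\]
For an isotropic non-spiked part, $\eta=O(1/d)$. This proves the rate $d^{-1/2}$
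which was observed numerically in \citet[Section~11.2]{nakayama2026}.
\end{remark}

\section{Convergence and inconsistency of the hard-margin SVM}
\label{sec:svm}

In this section, we recover Theorems~5.3 and~6.1 of \citet{nakayama2026} and the
inconsistency of the SVM asserted in Corollary~6.2 there. Let $y_{ij}=\eps_i$ and
$Y=\diag(y)$. With the weight vector written as $\sum\nu_{ij}u_{ij}$, the SVM solves
\begin{equation}
\min_{\nu,b}\ \tfrac12\nu^TG\nu\quad\text{subject to}\quad
y_{ij}\{(G\nu)_{ij}+b\}\ge1\ \text{ for all }(i,j).
\label{eq:svm}
\end{equation}
The dual problem maximizes $\mathbf 1^T\alpha-\frac12\alpha^TYGY\alpha$ over
$\alpha\ge0$ with $y^T\alpha=0$.

\begin{lemma}
\label{lem:cont}
For $G\succ O$, the solutions $\nu(G)$, $b(G)$ and $\alpha(G)$ exist, are unique and
are continuous in $G$. Moreover, $\alpha(G)=Y\nu(G)\ne0$.
\end{lemma}

\begin{proof}
Put $v=G\nu$ and $q(v)=\min_jv_{1j}-\max_lv_{2l}$. The constraints read
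$1-\min_jv_{1j}\le b\le-1-\max_lv_{2l}$. Hence \eqref{eq:svm} amounts to minimizing
$v^TG^{-1}v$ over $V=\{v:q(v)\ge2\}$. This set is closed and convex, contains $y$ but
not $0$, and does not depend on $G$. So there is a unique minimizer $v(G)\ne0$. It
satisfies $q(v(G))=2$, since otherwise it could be scaled down. Therefore
$\nu=G^{-1}v(G)$ and $b=1-\min_jv_{1j}(G)$.

Let $G_n\to G$ and $v_n=v(G_n)$. Then $v_n^TG_n^{-1}v_n\le v^TG_n^{-1}v$ for all
$v\in V$. The choice $v=y$ shows that $(v_n)$ is bounded, and passing to the limit
shows that each accumulation point equals $v(G)$. Thus $v_n\to v(G)$. By duality for
convex quadratic programs, dual solutions exist and are the Lagrange multipliers of
\eqref{eq:svm}. They satisfy $G\nu=GY\alpha$, that is, $\alpha=Y\nu$.
\end{proof}

Define $u_0$, $w_0$ and $w_0^*$ from $x_0$ as for any other observation from $\pi_1$.
The discriminant function is $f(u_0)=\sum\nu_{ij}u_{ij}^Tu_0+b$, and the error rate
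for $\pi_1$ is $e(1)=P\{f(u_0)<0\mid\text{training data}\}$. By
Theorem~\ref{thm:main}, $P(G\succ O)\to1$, so the definition of the solutions for
singular $G$ does not matter.

\begin{theorem}
\label{thm:svm}
Under the assumptions of Theorem~\ref{thm:main}, let $\alpha^*,\nu^*,b^*$ be the
solutions at $G^*$. Then
\[
(\alpha,\nu,b,f(u_0))\Rightarrow(\alpha^*,\nu^*,b^*,f^*),\qquad
f^*=w_0^{*T}\Gamma W^*\nu^*+b^*.
\]
If $z_0^*=(z^*_{0s})_{s\le m_1}$ has support $\R^{m_1}$, then
$\liminf E\{e(1)\}>0$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:main} used (A4) only for $W\Rightarrow W^*$. Since (A4)
gives $(W,w_0)\Rightarrow(W^*,w_0^*)$, that proof applies to the sample enlarged by
$x_0$. Hence $G\Rightarrow G^*$ jointly with
$u_{ij}^Tu_0\Rightarrow w_{ij}^{*T}\Gamma w_0^*$. Lemma~\ref{lem:cont} and the
continuous mapping theorem give the first claim.

The limiting score vectors of different observations are independent, and those from
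$\pi_1$ have the law of $z_0^*$. Given the training scores, $f^*$ is affine in
$z_0^*$. The coefficient of $z^*_{01}$ is
\[
\sum_j\alpha^*_{1j}\tau_{1j}-\sum_l\alpha^*_{2l}\tau_{2l},
\]
where $\tau_{ij}$ is the component of $\Gamma w^*_{ij}$ corresponding to $a_{11}$.
Since $\alpha^*\ge0$ and $\sum_j\alpha^*_{1j}=\sum_l\alpha^*_{2l}>0$, this
coefficient is positive when $\min_j\tau_{1j}>\max_l\tau_{2l}$. That event has
positive probability, because the $\tau_{ij}$ are independent and
$\tau_{1j}=\Gamma_{0,11}+c_{11}z^*_{1j1}$ has support $\R$. On that event, $f^*<0$
for $z_0^*$ in an open half-space, so that $P(f^*<0)>0$. The portmanteau theorem now
gives
\[
\liminf E\{e(1)\}=\liminf P\{f(u_0)<0\}\ge P(f^*<0)>0.\qedhere
\]
\end{proof}

\begin{remark}
Corollary~6.2 of \citet{nakayama2026} assumes that $f^*$ is non-constant in $z_0^*$
with positive probability. The proof above shows that the support condition already
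implies this.
\end{remark}

\section{Concluding remarks}
\label{sec:conclude}

In this paper, we proved the limiting configuration theorem from the identity
\eqref{eq:factor}, the bounds \eqref{eq:off} and \eqref{eq:diag}, and Slutsky's
theorem. Table~\ref{tab:compare} shows what becomes of each part of the original
proof. Compared with the factor-model arguments of Section~\ref{sec:intro}, the
loadings need no limit theorem of their own, since \eqref{eq:off} treats them and
the other noise vectors alike.

\begin{table}[ht]
\centering
\small
\caption{The two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
Task & \citet{nakayama2026} & This paper\\
\midrule
cross terms with the noise & four estimates (Lemmas 3.1--3.3) & \eqref{eq:off}\\
length of the noise & one estimate (Lemma 3.1) & the same, \eqref{eq:diag}\\
limit of $G$ & four terms, the last in three cases & \eqref{eq:factor}\\
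positive definiteness & four-step construction (Lemma 4.2) & $\Gamma=\lim A^TA$\\
equal means & separate case (Remark 4.4) & no separate case\\
\bottomrule
\end{tabular}
\end{table}

We have not examined the bias-corrected and the spike-corrected classifiers of
\citet{nakayama2026}. The latter is analysed with a growing sample size, for which
Lemma~\ref{lem:F} would have to be replaced by a bound uniform in $N$.

\end{document}
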